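# THREE NONZEROS PER COLUMN SUFFICE FOR PRECONDITIONING LAPLACIANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tree preconditioner has the form $VV^T$, where $V$ is triangular after reordering and has two nonzeros per column. For the complete graph on $n$ vertices, every such preconditioner has condition number $\Omega(n)$. We ask what can be gained from one more nonzero per column. We prove that for every connected weighted graph Laplacian, and for every Stieltjes matrix, there is a triangular factor with at most *three* nonzeros in each column that gives condition number $(\log n)^{O(1)}$. The bound does not depend on the weights, and no auxiliary variables are used.

More generally, it is enough to give a third nonzero to $n/k$ of the columns if one accepts condition number $(k\log n)^{O(1)}$. For $k\le n$, polynomial dependence on $k$ is unavoidable. We also show that the preconditioner cannot in general be a Laplacian itself. The nonzeros of our factor need not lie in the pattern of the matrix, and the exponent we obtain is large, so the result is a structural one.

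## 1. Introduction

Many preconditioners for a symmetric positive semidefinite (spsd) matrix $A$ are given in factored form, $B=VV^T$ with $V$ triangular. The sparsity of $V$ determines the cost of applying the preconditioner, while the condition number $\kappa(A,B)$ bounds the number of conjugate gradient iterations. It is natural to ask how sparse a good factor can be.

Boman and Hendrickson [3] developed *support theory* to analyze preconditioners $VV^T$ with arbitrary columns. In the preconditioners available to them, each column represented an edge of a graph. They closed by asking whether columns with three or more nonzeros can give efficient preconditioners, the obstacle being that $B$ may then be hard to factor. We study an extreme form of this question, which to our knowledge has not been posed. We require $V$ to be triangular, so that nothing remains to be factored, and we allow only three nonzeros in each column. How well can an arbitrary Laplacian be preconditioned under these constraints?

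With two nonzeros per column, $B$ is the Laplacian of a tree, and the best condition number can be linear in $n$ or worse. We show that with three it is always polylogarithmic. In statistical terms, every Gaussian free field on a finite graph is spectrally equivalent, up to a polylogarithmic factor, to a directed Gaussian model on the same variables in which each variable has at most two parents.

The closest earlier result is Yserentant's hierarchical basis [17]. It has three nonzeros per column and condition number $O(\log^2 n)$ on uniformly refined planar triangulations. In three dimensions the condition number of that construction grows polynomially [13].

For general graphs, the emphasis has been on the total number of nonzeros. Spielman and Teng [15] construct preconditioners in which most vertices can be eliminated with at most three nonzeros per column, and they treat the remaining matrix recursively. Lee, Peng, and Spielman [9] obtain constant condition number with $O(n)$ nonzeros in all. Kyng and Sachdeva [8] compute a factor of nearly linear size by random sampling; see also [7]. These results have better condition numbers or construction times than ours, but none bounds the length of every column by a constant. We obtain the smallest possible constant, for all graphs and all weights.

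The difficulty is that errors made by shortening columns can multiply from one level of elimination to the next. We avoid this by computing each long column in several steps. The partial sums are stored as small perturbations of other variables, which would otherwise just be attached to a single neighbor. Most of the proof is devoted to finding enough such variables in the right places.

In §2 we give definitions and recall some tools, and in §3 we state the main results. In §4 we show how to replace a long column by short ones. The variables needed for this are found in §5 and §6, and the upper bounds are proved in §7. In §8 we use the complete graph to prove the lower bounds.

## 2. Definitions and basic tools

We identify a symmetric matrix with its quadratic form $A(x)=x^TAx$, and write $A\preceq B$ if $B-A$ is spsd. For nonzero spsd matrices, the *support number* and the condition number are
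$$\sigma(A,B)=\min\{t : A\preceq tB\},\qquad \kappa(A,B)=\sigma(A,B)\,\sigma(B,A).$$
They are infinite if a required $t$ does not exist. Both are submultiplicative along a chain of matrices [3, Proposition 3.6]. Logarithms are to base two.

The *Laplacian* of a graph with edge weights $w_{uv}>0$ is $A(x)=\sum w_{uv}(x_u-x_v)^2$. In a connected graph, $R(u,v)=(e_u-e_v)^TA^+(e_u-e_v)$ is the *effective resistance*. We write $R(y,C)$ for the effective resistance between $y$ and a set $C$ contracted to a point.

We use the following standard facts [10]. The function $R$ is a metric, and it does not increase when edges are added. It is at most the resistance $\sum 1/w_e$ of any connecting path. A Schur complement of a Laplacian is a Laplacian with the same effective resistances. Finally, $\sum_e w_eR(e)=n-1$ (Foster's theorem).

DEFINITION 2.1. *A* triangular factor with root $r$ *is an $n\times(n-1)$ matrix $V$ with columns indexed by the vertices $v\ne r$, with the following property. In some ordering of the vertices that starts with $r$, column $v$ is nonzero in row $v$, is zero in all later rows, and sums to zero.*

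We need three known results. The first is the sparsifier of Spielman and Srivastava [14]. It gives every sampled edge a weight $\Omega(1/(R(e)\log n))$, and we round these weights to powers of two.

LEMMA 2.2. *For every connected Laplacian $A$ there is a Laplacian $A_0$ with $\kappa(A,A_0)=O(1)$ whose weights are powers of two and in which every edge satisfies $w_eR(e)=\Omega(1/\log n)$.*

The second is a form of the matrix Chernoff bound for adapted sequences [16].

LEMMA 2.3. *Let $P$ be a fixed spsd matrix of order at most $n$. Let $X_1,X_2,\dots$ be a finite sequence of random spsd matrices such that, almost surely, $X_i\preceq\rho P$ and $\sum_i\mathbb E[X_i\mid\text{past}]\preceq\mu P$. Then $\sum_iX_i\preceq(2\mu+\rho t)P$ with probability at least $1-ne^{-t}$.*

The third is a consequence of the Lovász local lemma [2, Chapter 5].

LEMMA 2.4. *If the vertices of a graph of maximum degree at most $d$, $d\ge1$, are partitioned into blocks of size at least $6d$, then some independent set contains one vertex from each block.*

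We also use Hall's theorem in the following form. If any $q$ clients together have at least $pq$ options, then each client can be assigned $p$ of its options, with no option assigned twice.

Throughout, $L$ is a power of two with $L\ge C_0\log n$, where $C_0$ is a sufficiently large absolute constant. We set
$$s=L^6,\quad K=L^7,\quad m=L^{29},\quad M=L^{44},\quad \Delta=L^{45},\quad N=L^{98},\quad \Lambda=L^{200}.$$
We write $A\lesssim B$ if $\sigma(A,B)\le L^{O(1)}$ with an absolute exponent, and $A\approx B$ if also $B\lesssim A$.

## 3. Main results

THEOREM 3.1 (Three-Nonzero Support). *There is an absolute constant $c$ with the following property. Let $A$ be the Laplacian of a connected graph with $n\ge4$ vertices and arbitrary positive weights. Let $r$ be a vertex and let $k\ge1$. Then there is a triangular factor $V$ with root $r$ such that*

1. *every column of $V$ has at most three nonzeros,*
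2. *at most $n/k$ columns have three nonzeros, and*
3. $\kappa(A,VV^T)\le(k\log n)^c$.

A *Stieltjes matrix* is a symmetric positive definite matrix with nonpositive off-diagonal entries.

COROLLARY 3.2. *Conclusions 1–3 hold, with a larger $c$, for every Stieltjes matrix $A$ of order $n\ge4$. Here $V$ is square, nonsingular, and triangular after a symmetric permutation.*

The next proposition shows that the number three cannot be lowered, and that the bound must grow at least linearly in $k$ for $k\le n$. It also shows that one has to leave the class of graph preconditioners.

PROPOSITION 3.3. *Let $A$ be the Laplacian of the unweighted complete graph, and let $V$ be a triangular factor.*

(i) *If $q$ columns of $V$ have three nonzeros and the others have two, then $\kappa(A,VV^T)\ge n/(16(q+1))$.*

(ii) *If $VV^T$ is a Laplacian and each column of $V$ has at most $p$ nonzeros, then $\kappa(A,VV^T)\ge 3n/(16p)$.*

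## 4. Supporting an average by short columns

DEFINITION 4.1. *An* averaging scheme *is an ordering of the vertices starting with $r$, in which each $v\neq r$ has a weight $b_v>0$ and some earlier vertices as* parents. *A* short *vertex has one parent. A* long *vertex has a list $z_1(v),\dots,z_s(v)$ of parents, with repetitions allowed. The* form *and the* spread *of the scheme are*
$$B_1(x)=\sum_{v\ne r}b_v\,(x_v-\text{mean of $x$ over the parents of }v)^2,$$
$$D(x)=\sum_{v\text{ long}}b_v\sum_{t=1}^s(x_v-x_{z_t(v)})^2 .$$

PROPOSITION 4.2. *Suppose an averaging scheme has $\sigma(D,B_1)\le\beta$, where $\beta\ge1$. Suppose that every vertex other than $r$ that is long, or is a parent of a long vertex, has $4s$ short children of equal weight. Then there is a triangular factor $V$ with root $r$ and at most three nonzeros per column such that*
$$\kappa(B_1,VV^T)\le10^4s^4\beta .$$
*The number of columns with three nonzeros is at most $2s+1$ times the number of long vertices.*

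*Proof.* We first choose a *host* for each long vertex. A long vertex whose parents all equal $r$ is regarded as short. Give $r$ depth zero, and give every other vertex depth one more than its deepest parent. For a long vertex $v$, let $p(v)\ne r$ be a deepest parent.

List the long vertices with a given value of $p(v)$ in order of nonincreasing weight. The host $a(v)$ is $p(v)$ if $v$ is first in its list, and is the preceding vertex of the list otherwise. Each vertex is a host at most twice. If $a(v)=v'$ is the preceding vertex, then $b_v\le b_{v'}$ and $p(v')=p(v)$, so
$$b_v(x_z-x_{v'})^2\le3b_v(x_z-x_v)^2+3b_v(x_v-x_{p(v)})^2+3b_{v'}(x_{v'}-x_{p(v')})^2 .$$
If $a(v)=p(v)$, the last term is not needed. Summing over $v$ and its parents $z$ gives
$$D'(x):=\sum_{v\text{ long}}b_v\sum_t(x_{z_t(v)}-x_{a(v)})^2\le9sD(x)\le9s\beta B_1(x). \tag{4.1}$$

Next we define the new columns. Put $\varepsilon=1/(90s^2\beta)$. To each long vertex $v$, with host $a$, allot $2s$ short children $y_1,\dots,y_s,y'_1,\dots,y'_s$ of $a$ with a common weight $\omega$. No vertex is allotted twice. Let $\mu=\sqrt{\omega/(\varepsilon b_v)}$ and
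$$X_t=\mu(x_{y_t}-x_a),\qquad Y_t=\mu(x_{y'_t}-x_a),\qquad \delta_t=x_{z_t(v)}-x_a .$$
The terms of $B_1$ belonging to $v$ and its allotted vertices add up to
$$b_v\Big(\psi^2+\varepsilon\sum_t(X_t^2+Y_t^2)\Big),\qquad \psi=x_v-x_a-\frac1s\sum_t\delta_t. \tag{4.2}$$
We replace them by $b_vQ$, where $Q=\varphi^2+\sum_t(\alpha_t^2+\gamma_t^2)$ and, with $Y_0=0$,
$$\alpha_t=X_t-\delta_t,\qquad \gamma_t=tY_t-(t-1)Y_{t-1}-X_t,\qquad \varphi=x_v-x_a-Y_s .$$
Each of these linear forms vanishes on constants and involves at most three variables, because $x_a$ cancels in $\gamma_t$. After multiplication by $\sqrt{b_v}$, they become the columns of $y_t$, $y'_t$ and $v$, respectively. All other terms of $B_1$ are kept. Call the resulting matrix $B=VV^T$.

To see that $V$ is triangular, arrange the vertices that were not allotted in blocks by depth, respecting the lists above. Insert $y_1,\dots,y_s,y_1',\dots,y_s'$ immediately before $v$. The host has depth at least $\operatorname{depth}(v)-1$, so its children have depth at least $\operatorname{depth}(v)$. Thus no vertex is moved to a later block. It follows that the parents of any vertex that was not allotted lie in earlier blocks. The host of $v$ is either such a parent or a long vertex earlier in the same block. Hence each column involves only its own vertex and earlier ones.

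It remains to bound the two support numbers. From the definitions,
$$X_t=\delta_t+\alpha_t,\qquad Y_t=\frac1t\sum_{i\le t}(\delta_i+\alpha_i+\gamma_i),\qquad \psi=\varphi+\frac1s\sum_t(\alpha_t+\gamma_t).$$
Therefore $\psi^2\le3Q$ and $\sum_t(X_t^2+Y_t^2)\le5s(Q+\sum_t\delta_t^2)$. By (4.1) and (4.2),
$$B_1\preceq4B+5s\varepsilon D'\preceq4B+\tfrac12B_1,$$
so $\sigma(B_1,B)\le8$. In the other direction,
$$Q\le3\psi^2+5\sum_t\delta_t^2+9s^2\sum_t(X_t^2+Y_t^2).$$
This gives $B\preceq(9s^2/\varepsilon)B_1+5D'\preceq855s^4\beta B_1$. ∎

We remark that $\omega$ and $b_v$ need not be comparable, since $\mu$ absorbs their ratio. This is why children at a fine scale can serve a long vertex at a coarse scale.

## 5. Reduction to a core

Proposition 4.2 requires many short children of equal weight. In this section we move vertices into a forest so that each remaining vertex either has many children there, or has many edges from which children can be obtained in §6.

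PROPOSITION 5.1 (Core). *Let $A$ be a connected Laplacian and $r$ a vertex. There exist*

- *a Laplacian $A_1$ of a multigraph on the same vertices, with $\kappa(A,A_1)=O(1)$,*
- *a set $C$ containing $r$, called the* core, *and*
- *a weighted spanning forest with Laplacian $F$, whose trees are rooted at the vertices of $C$,*

*such that $A_1\approx F+S$, where $S$ is the Schur complement of $A_1$ onto $C$. Moreover, each $u\in C\setminus\{r\}$ is of one of the following types.*

(a) *The vertex $u$ has at least $K/4$ children in the forest whose edge weights are within a factor $\Lambda$ of each other.*

(b) *In $A_1$ there are $m$ edges $uy_1,\dots,uy_m$, possibly parallel, of a common weight $w$, such that*
$$w\,\big(R(u,y_t)-R(y_t,C)\big)\ge\frac1{7L}\quad\text{for all }t.$$

*Here resistances refer to $A_1$. The forest need not be a subgraph.*

The proof occupies the rest of this section. It processes the edges in weight classes, as in the tree construction of Alon, Karp, Peleg, and West [1].

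**5.1. Atoms, cells and groups.** Take $A_0$ from Lemma 2.2 and write $R_0$ for its resistances, so that $w_eR_0(e)\ge1/L$. Rescale by a power of two so that all weights are at most $\Lambda^{-2}$. An edge has *level* $j\ge2$ if $\Lambda^{-j-1}<w_e\le\Lambda^{-j}$.

For $j\ge0$, a *$j$-component* is a connected component of the spanning subgraph formed by the edges of level at most $j$. Components with different indices are regarded as different objects, even if they have the same vertices. The *parts* of a $j$-component are the $(j-1)$-components in it. The 0-components and 1-components are single vertices.

Call a $j$-component *tame* if it satisfies all of the following conditions:

- it does not contain $r$;
- it has fewer than $M$ boundary edges of any one weight;
- if $j\ge1$, it has at most $K$ parts, all of them tame.

A level contains $\log\Lambda\le L$ different weights. Hence the level-$\ell$ boundary edges of a tame component number at most $\Delta$, and their total weight is at most $2M\Lambda^{-\ell}$. Give each tame component a *center*: a single vertex is its own center, and a component of positive index takes the center of one of its parts.

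A vertex is *wild* if it is not tame. An *atom of level $j$* is a tame part of a $j$-component that is not tame; necessarily $j\ge2$. The parts of such an atom are *cells of level $j$*, so they are $(j-2)$-components. The whole graph contains $r$ and is not tame. Hence the wild vertices and the cells partition the vertex set.

Join two atoms of level $j$ if an edge of level $j$ runs between them. The resulting graph has degree at most $\Delta$. We divide its connected components into *groups of level $j$*, of three kinds.

*Large groups.* A component with at least $K$ atoms is split into connected groups of between $K$ and $2\Delta K$ atoms. To do so, repeatedly cut a minimal subtree with at least $K$ atoms from a rooted spanning tree, and add the remainder to the last piece.

*Dependent groups.* A component with fewer than $K$ atoms is a dependent group if some edge of level $j$ leaves it. Fix one such edge. Its outer end lies in a $(j-1)$-component that is not tame. That end is therefore wild or lies in a group of smaller level.

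*Crowded groups.* Any other component is a crowded group. Its union is a $j$-component that is not tame, but has fewer than $K$ parts, all tame. It must therefore have $M$ boundary edges of one weight, of level greater than $j$. One of its at most $K^2$ cells meets at least $2m$ of these edges. We call that cell a *busy set* and *mark* $2m$ of these edges for it.

Each wild vertex other than $r$ also forms a busy set, with itself as center, and we mark $2m$ of its edges of equal weight. The centers of the busy sets are the *busy vertices*.

**5.2. Patches.** We control the variation of a vector over these sets by means of *patches*. Each patch of positive level is a union of patches of smaller level, called its *constituents*.

- A single vertex is a patch of level zero.
- A tame $j$-component, $j\ge1$, is a patch of level $j$. Its constituents are its parts.
- A group $\Gamma$ of level $j$ defines a patch $P(\Gamma)$ of level $j$, whose constituents are the atoms of $\Gamma$. If $\Gamma$ is dependent, there is one further constituent, determined by the outer end $y$ of its fixed edge. It is $\{y\}$ if $y$ is wild, and $P(\Gamma')$ if $y$ lies in the group $\Gamma'$.

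A patch of level $j$ has at most $N$ constituents. They are connected to each other by fewer than $N$ edges of level $j$, which we call its *links*. No edge is a link of two patches.

A patch of positive level is a constituent of at most $N$ patches of any given level. Indeed, a tame component is a constituent only once, and the atoms of a group have at most $2\Delta^2K\le N$ boundary edges of a given level.

Let $\operatorname{osc}_Px=\max_{y,y'\in P}|x_y-x_{y'}|$, and put $\eta=2N/\Lambda$.

LEMMA 5.2.

(i) *Let $w$ be the weight of an edge of level $\ell$. Any two vertices in a patch of level at most $\ell-2$ are joined inside the patch by a path of resistance at most $\eta/w$.*

(ii) *The sum $\Omega(x)=\sum_P\Lambda^{-\operatorname{level}(P)}(\operatorname{osc}_Px)^2$ over all patches satisfies $\Omega(x)\le4N\Lambda A_0(x)$.*

*Proof.* By induction, two vertices in a patch of level $j$ are joined inside it by a path of resistance at most $2N\Lambda^{j+1}$, since $N\cdot2N\Lambda^j+N\Lambda^{j+1}\le2N\Lambda^{j+1}$. Part (i) follows from $w\le\Lambda^{-\ell}$.

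For a patch $P$ of level $j$, the Cauchy–Schwarz inequality gives
$$\Lambda^{-j}(\operatorname{osc}_Px)^2\le2N\Big(\sum_{P'}\Lambda^{-j}(\operatorname{osc}_{P'}x)^2+\Lambda\sum_{yy'}w_{yy'}(x_y-x_{y'})^2\Big),$$
where the sums run over its constituents and its links. Summing over $P$ yields $\Omega\le(4N^2/\Lambda)\Omega+2N\Lambda A_0$. Since $4N^2/\Lambda\le\frac12$, part (ii) follows. ∎

**5.3. The core and the forest.** Consider an edge $ay$ of level $\ell$ that is marked for the busy set containing $a$. That set is a patch of level at most $\ell-2$. The outer end $y$ is wild or lies in an atom that does not contain $a$. In the latter case the cell of $y$ has level at most $\ell$.

Call the marked edge *free* if $y$ lies in a cell of level $\ell-1$ or $\ell$ that is not busy. Otherwise call it *anchored*. A busy vertex is *free* if at least $m$ of its marked edges are free. Otherwise it is *anchored*, and at least $m$ of its marked edges are anchored.

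Let the *clients* be the free busy vertices and the large groups. The options of a free busy vertex are the cells containing the outer ends of its free edges. The options of a large group are its own cells.

LEMMA 5.3. *Each client can be assigned $K/2$ of its options, with no cell assigned twice.*

*Proof.* Let $\mathcal U$ be a set of free busy vertices, and let $\mathcal X$ be the set of their options. A free edge is marked from only one end, so $\mathcal U$ has at least $m|\mathcal U|$ distinct free edges.

For an edge $e=ay$ put $f_e=\sqrt{w_e}\,(A_0^+)^{1/2}(e_a-e_y)$. Then $\|f_e\|^2\ge1/L$ and $\sum_ef_ef_e^T\preceq I$. Let $\Pi$ be the orthogonal projection onto the span of the vectors $(A_0^+)^{1/2}e_z$, where $z$ is in $\mathcal U$ or is the center of a cell in $\mathcal X$.

For one of our free edges, move both ends to the corresponding centers. By Lemma 5.2(i) this changes $f_e$ by at most $2\sqrt\eta$. Hence $\|\Pi f_e\|^2\ge1/L-4\eta\ge1/(2L)$, and
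$$\frac{m|\mathcal U|}{2L}\le\operatorname{tr}\Pi\le|\mathcal U|+|\mathcal X| .$$
Thus $|\mathcal X|\ge K|\mathcal U|$.

Distinct large groups have disjoint sets of at least $K$ cells each. Among any $q$ clients at least half are of the same kind, so together they have at least $Kq/2$ options. Hall's theorem completes the proof. ∎

In each large group, choose one of the cells assigned to it and call its center the *hub*. The core $C$ consists of $r$, the busy vertices and the hubs. In particular it contains all wild vertices. By induction on the level, every patch $P(\Gamma)$ contains a core vertex.

For $v\notin C$, consider its cell and the components of smaller index within that cell. Let $Q_v$ be the one of largest index that has center $v$, and denote that index by $i(v)-1$. Join $v$ to a parent $p(v)$ by a forest edge of weight $\Lambda^{-i(v)}$, as follows.

1. If $Q_v$ is not the cell, $p(v)$ is the center of the $i(v)$-component containing $v$.
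2. If $Q_v$ is a cell assigned to a free busy vertex, $p(v)$ is that vertex.
3. If $Q_v$ is any other cell, in a group $\Gamma$, then $p(v)$ is a core vertex of $P(\Gamma)$. We take the hub if the cell was assigned to $\Gamma$.

The descendants of $v$, including $v$, are exactly the vertices of $Q_v$. The index $i(v)$ increases strictly along the path to the core. Hubs and free busy vertices are of type (a).

**5.4. Support bounds.** For each anchored busy vertex $u$, take $m$ of its anchored edges $ay$ and add to $A_0$ an edge $uy$ of the same weight $w$ for each. Call the result $A_1$.

By Lemma 5.2(i), $w(x_u-x_a)^2$ is at most $\eta$ times the part of $A_0(x)$ coming from edges inside the busy set. The busy sets are disjoint, and an edge is marked at most twice. Therefore
$$A_0\preceq A_1\preceq(5+2m\eta)A_0\preceq6A_0 .$$

Let $ay$ be an anchored edge of level $\ell$. Then $y$ is wild, lies in a busy cell of level at most $\ell$, or lies in a group of level at most $\ell-2$. In each case, some patch of level at most $\ell-2$ contains both $y$ and a core vertex. Hence $wR(y,C)\le\eta$. On the other hand,
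$$wR(u,y)\ge\frac w6\big(R_0(a,y)-R_0(a,u)\big)\ge\frac16\Big(\frac1L-\eta\Big).$$
So anchored busy vertices are of type (b).

Next we show $F\lesssim A_0$. An edge from rule 1 has both ends in a patch of level $i(v)$. An edge from rule 3 has both ends in $P(\Gamma)$, which has level $i(v)+1$. For an edge from rule 2, let $ay$ be a free edge, of level $\ell$, from the busy set $P$ of $p(v)$ to $Q_v$. Then
$$|x_v-x_{p(v)}|\le\operatorname{osc}_{Q_v}x+|x_y-x_a|+\operatorname{osc}_Px .$$
Both patches here have level at most $\ell-2$, and the weight of the forest edge is at most $\Lambda^{-(\ell-2)}\le\Lambda^3w_{ay}$. Under each rule, any patch or marked edge is used at most $N$ times. Thus $F(x)\le L^{O(1)}(\Omega(x)+A_0(x))$, and Lemma 5.2(ii) gives $F\lesssim A_0$. Since $S\preceq A_1$, we have $F+S\lesssim A_1$.

For the converse, let $z$ be a vector that vanishes on $C$, and let $yy'$ be an edge of $A_0$ of level $\ell$. Then $z_y-z_{y'}$ is a signed sum of the differences $z_v-z_{p(v)}$, over those $v$ for which $yy'$ is a boundary edge of $Q_v$. These $v$ have $i(v)\le\ell$, and each value of $i(v)$ occurs at most twice. By the Cauchy–Schwarz inequality,
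$$(z_y-z_{y'})^2\le4\sum_v2^{\ell-i(v)}(z_v-z_{p(v)})^2 .$$
Each $Q_v$ is tame, so summing over the edges gives
$$A_0(z)\le4\sum_{v\notin C}(z_v-z_{p(v)})^2\sum_{\ell\ge i(v)}2M\Lambda^{-\ell}2^{\ell-i(v)}\le16MF(z).$$

Given $x$, let $\hat x$ minimize $A_1$ among the vectors that agree with $x$ on $C$, so that $A_1(\hat x)=S(x)$. Taking $z=x-\hat x$, we get
$$A_1(x)=S(x)+A_1(z)\le S(x)+192M\big(F(x)+F(\hat x)\big).$$
Finally $F(\hat x)\le L^{O(1)}A_1(\hat x)=L^{O(1)}S(x)$. Hence $A_1\lesssim F+S$, and Proposition 5.1 is proved. ∎

## 6. Schur complement support on the core

We keep the notation of Proposition 5.1. All resistances and random walks in this section refer to $A_1$.

PROPOSITION 6.1. *There is an averaging scheme on $C$ with root $r$, form $S'\approx S$ and spread $D\lesssim S$, in which each vertex of type* (b) *has $K/4$ short children with weights within a factor two of each other.*

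**6.1. An elimination order.** Order $C$ with $r$ first, writing $u<v$ if $u$ is earlier. We eliminate the vertices from last to first. In the Schur complement onto $\{z\in C:z\le v\}$, let $d_v$ be the weighted degree of $v$, and let $d_vh_{vz}$ be the weight of the edge $vz$. Then $h_v$ is a probability vector on the vertices before $v$. The Cholesky factorization reads
$$S(x)=\sum_{v\ne r}g_v(x)^2,\qquad g_v(x)=\sqrt{d_v}\,(x_v-h_v^Tx).$$
Define
$$T_v(x)=d_v\sum_zh_{vz}(x_v-x_z)^2,\qquad \tau_v=\operatorname{tr}(S^+T_v)=d_v\sum_zh_{vz}R(v,z).$$

For any vertex $y$, let $H_v(y,\cdot)$ be the distribution of the first point at which the random walk from $y$ meets $\{z\in C:z\le v\}$. Put $H(y,v)=H_v(y,v)$. The weight of an edge $uz$ in the Schur complement onto that set is
$$\sum_yw_{uy}H_v(y,z), \tag{6.1}$$
where the sum runs over the edges of $A_1$ at $u$.

The next lemma uses a random elimination order in the manner of Kyng and Sachdeva [8].

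LEMMA 6.2. *The order can be chosen so that $\tau_v\le4$ for all $v\ne r$, $\ \sum_{v\ne r}T_v\preceq LS$, and $\sum_{v\ne r}H(y,v)\le L$ for all $y$.*

*Proof.* Suppose $q$ vertices other than $r$ remain. By Foster's theorem, the values of $\tau$ they would have if eliminated next sum to at most $2q$. So at least $q/2$ of these values are at most 4. Eliminate one of the corresponding vertices, chosen uniformly at random.

The stars of the current graph sum to twice its Laplacian, and that Laplacian is at most $S$. Hence $T_v\preceq S$, and its conditional expectation is at most $(4/q)S$. Likewise $H(y,v)\le1$, with conditional expectation at most $2/q$. Now apply Lemma 2.3 with $t=L/2$ and take a union bound over $y$. ∎

We fix such an order.

LEMMA 6.3. *There are disjoint sets $J_u\subseteq C$ of size $L^{23}$, one for each vertex $u$ of type* (b), *with the following properties. Every $v\in J_u$ has $v>u$ and $h_{vu}\ge L^{-3}$, and the numbers $d_v$ for $v\in J_u$ are within a factor two of each other.*

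*Proof.* Fix $u$. For a vertex $y$, let $H_C(y,\cdot)$ be its hitting distribution on $C$. Then
$$e_y-e_u=\big(e_y-H_C(y,\cdot)\big)+\sum_{v>u}H(y,v)(e_v-h_v)+\big(H_u(y,\cdot)-e_u\big).$$
Factor $A_1$ by eliminating the vertices outside $C$ first. The terms above are combinations of disjoint sets of Cholesky columns, so they are orthogonal in the $A_1^+$ inner product. The first has squared norm $R(y,C)$, and $e_v-h_v$ has squared norm $1/d_v$. Applying convexity to the last term gives
$$R(u,y)-R(y,C)\le\sum_{v>u}\frac{H(y,v)^2}{d_v}+\sum_{z<u}H_u(y,z)R(u,z).$$
Multiply by $w$ and sum over $y=y_1,\dots,y_m$. By (6.1), the last terms contribute at most $\tau_u\le4$. Thus
$$\sum_{v>u}\theta_v\ge\frac m{7L}-4,\qquad \theta_v=\frac w{d_v}\sum_tH(y_t,v)^2 .$$

Put $m_v=\sum_tH(y_t,v)$ and $q_v=wm_v/d_v$. By (6.1), $q_v\le h_{vu}\le1$. Also $\theta_v\le q_v\min\{1,m_v\}$, and $\sum_vm_v\le mL$ by Lemma 6.2.

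The vertices with $q_v<L^{-3}$ therefore contribute at most $m/L^2$ to $\sum\theta_v$. Those with $m_v<1/n$ contribute at most 1 in all. Each remaining vertex contributes at most 1, so at least $m/L^2$ vertices remain. They satisfy $h_{vu}\ge L^{-3}$ and
$$w/n\le d_v=wm_v/q_v\le wmL^3 .$$
This range is covered by $L$ dyadic intervals. One of these intervals contains $d_v$ for at least $m/L^3$ of the remaining vertices, which we take as the options of $u$.

Since $h_v$ is a probability vector, $v$ is an option of at most $L^3$ vertices. Hall's theorem gives disjoint sets of size $m/L^6=L^{23}$. ∎

**6.2. Selecting the short vertices.** For some $v\in J_u$ we will replace $x_v-h_v^Tx$ by $x_v-x_u$. This is harmless provided the selected vertices interact weakly. The lemma we need is a selector form of the restricted invertibility principle of Bourgain and Tzafriri [4]; see [5] and [6] for sharper results of this kind. We include an elementary proof.

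LEMMA 6.4. *Let $W$ be a square matrix of order at most $n$ with zero diagonal and $\|W\|_2\le2L^2$. Given disjoint sets of $L^{16}$ indices each, one can choose one index from each set so that the resulting principal submatrix has norm at most $\frac12$.*

*Proof.* Join $i$ and $j$ if $|W_{ij}|$ or $|W_{ji}|$ exceeds $L^{-2}$. This graph has degree at most $8L^8$. Split each set into $L^7$ blocks of size $L^9$ and apply Lemma 2.4. This leaves $L^7$ indices in each set. Restrict $W$ to these indices, so that all its entries have magnitude at most $L^{-2}$. Now choose one index from each set, uniformly and independently.

Fix a division of the sets into two classes, and let $\Pi_1,\Pi_2$ be the coordinate projections onto the chosen indices in each class. For every $j$, the quantity $\|\Pi_1We_j\|^2$ is a sum of independent terms of size at most $L^{-4}$, and has mean at most $4L^{-3}$. By Lemma 2.3 with $t=L$, it is at most $9L^{-3}$ for all $j$, except with probability $n^{O(1)}e^{-L}$.

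Given such a $\Pi_1$, the matrix $\Pi_1W\Pi_2W^T\Pi_1$ is a sum of independent rank-one terms of norm at most $9L^{-3}$. Its mean is at most $4L^{-3}I$. A second application of the lemma gives $\|\Pi_1W\Pi_2\|_2^2\le8L^{-3}+9L^{-2}\le\frac1{16}$. The same holds with the classes exchanged. Hence
$$\|\Pi_1W\Pi_2+\Pi_2W\Pi_1\|_2\le\tfrac14, \tag{6.2}$$
except with probability $n^{O(1)}e^{-L}$.

Label the sets by distinct binary strings of length $\lceil\log n\rceil$. The parity functions give at most $2n$ divisions, and any two sets are separated by exactly half of them. The chosen principal submatrix is therefore twice the average of the matrices in (6.2). A union bound completes the proof. ∎

*Proof of Proposition 6.1.* The forms $g_z$ with $r<z<v$ span the linear forms in the variables before $v$ that vanish on constants. So for $v\in J_u$ we can write
$$\sqrt{d_v}\,(x_v-x_u)=g_v+\sum_{r<z<v}W_{vz}g_z .$$
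Let the other rows of $W$ be zero. By Lemmas 6.2 and 6.3,
$$\sum_u\sum_{v\in J_u}d_v(x_v-x_u)^2\le L^3\sum_vT_v(x)\le L^4\|g\|^2 .$$
Every vector $g$ arises from some $x$, so $\|W\|_2\le L^2+1\le2L^2$.

Take $K/4$ disjoint subsets of size $L^{16}$ in each $J_u$, and let $Z$ be the set selected by Lemma 6.4. Put $g'_v=g_v+(Wg)_v$ for $v\in Z$, and $g'_v=g_v$ otherwise. Then
$$g_Z=(I+W_{ZZ})^{-1}\big(g'_Z-W_{ZZ^c}\,g'_{Z^c}\big),$$
and the inverse has norm at most 2. It follows that
$$\frac{\|g\|}{5L^2}\le\|g'\|\le3L^2\|g\| . \tag{6.3}$$

We now define the scheme. Each vertex $v\ne r$ has weight $d_v$. A vertex in $Z\cap J_u$ is short, with parent $u$. Every other $v\neq r$ is long, and its parents $z_1,\dots,z_s$ are drawn independently from $h_v$. For a long vertex put
$$\Xi_v(x)=d_v\Big(\frac1s\sum_tx_{z_t}-h_v^Tx\Big)^2,\qquad \Theta_v(x)=\frac{d_v}s\sum_t(x_v-x_{z_t})^2 .$$
Then $\mathbb E\,\Xi_v\preceq T_v/s$ and $\mathbb E\,\Theta_v=T_v$. Since $\tau_v\le4$, Markov's inequality shows that with probability at least $\frac12$ we have both $\operatorname{tr}(S^+\Xi_v)\le16/s$ and $\operatorname{tr}(S^+\Theta_v)\le16$.

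Condition on this event, separately for each $v$. Then $\Xi_v\preceq(16/s)S$ and $\Theta_v\preceq16S$, and the expectations at most double. By Lemma 2.3 with $t=L$, there is an outcome with
$$\sum_v\Xi_v\preceq\frac{20L}sS=20L^{-5}S,\qquad \sum_v\Theta_v\preceq20LS .$$

The second bound gives $D\preceq20Ls\,S$. By the first, $S'(x)$ is the squared norm of a vector within distance $\sqrt{20}\,L^{-5/2}\|g\|\le\|g\|/(10L^2)$ of $g'$. Together with (6.3), this gives $S'\approx S$. ∎

## 7. The upper bounds

*Proof of Theorem 3.1.* Let $L$ be the least power of two that is at least $C_0k\log n$. Apply Propositions 5.1 and 6.1. Extend the scheme on $C$ to all vertices by making each vertex outside $C$ short, with its forest parent and forest weight. The extended scheme has form $F+S'\approx A_1$ and spread $D\lesssim A_1$.

Every vertex of $C\setminus\{r\}$ now has $K/4\ge4s$ short children with weights within a factor $\Lambda$. Make these weights equal by raising them to the largest among them. The resulting form $B_1$ satisfies $B_1\approx A_1$ and $D\lesssim B_1$.

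All long vertices and their parents lie in $C$, so Proposition 4.2 applies. It gives a triangular factor $V$ with at most three nonzeros per column and
$$\kappa(A,VV^T)\le\kappa(A,A_1)\,\kappa(A_1,B_1)\,\kappa(B_1,VV^T)\le L^{O(1)}\le(k\log n)^c .$$

Distinct vertices have distinct short children, so $|C|-1\le4n/K$. The number of columns with three nonzeros is therefore at most $(2s+1)\cdot4n/K\le12n/L\le n/k$. ∎

*Proof of Corollary 3.2.* The inverse of a Stieltjes matrix is entrywise nonnegative, so the vector $A^{-1}\mathbf 1$ is positive. Let $E$ be the diagonal matrix with this vector on its diagonal. Then $EAE$ has positive row sums. It is therefore obtained from a connected Laplacian on $n+1$ vertices by deleting the row and column of one vertex $r$.

Apply Theorem 3.1 to that Laplacian, with root $r$ and with $2k$ in place of $k$. Deleting row $r$ of the factor amounts to setting $x_r=0$, which does not increase either support number. Finally, multiply the factor on the left by $E^{-1}$. ∎

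## 8. Example: the complete graph

Let $A=nI-\mathbf 1\mathbf 1^T$. If $B$ is spsd with null space spanned by $\mathbf 1$, then $\kappa(A,B)=\lambda_{\max}(B)/\lambda_2(B)$. The following separator argument is standard in spirit; compare Miller and Richter [11].

LEMMA 8.1. *Suppose that deleting a set $Z$ from the graph of $B$ leaves components of size at most $n/2$. Then $\kappa(A,B)\ge3n/(16|Z|)$.*

*Proof.* The claim is trivial if $|Z|>3n/4$. Otherwise some union $X$ of components has $n/4\le|X|\le n/2$. Let $X'$ be the union of the others. There are no entries of $B$ between $X$ and $X'$, so
$$\tfrac{3n}{16}\lambda_2(B)\le B(\mathbf 1_X)\le B(\mathbf 1_X)+B(\mathbf 1_{X'})=B(\mathbf 1_Z)\le|Z|\,\lambda_{\max}(B).\qquad∎$$

*Proof of Proposition 3.3.* For (i), the columns with two nonzeros are linearly independent edge vectors, so they form a forest. Let $Z$ consist of a centroid of its largest tree and all vertices that occur in the other columns. Then $|Z|\le3q+1$, and Lemma 8.1 applies.

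For (ii), $V$ is the Cholesky factor of $B=VV^T$ up to column signs. No cancellation occurs off the diagonal when a Laplacian is factored, so the graph of $B$ has treewidth at most $p-1$. Such a graph has a set $Z$ as in Lemma 8.1 with $|Z|\le p$. ∎

## 9. Summary and future work

We have determined the least number of nonzeros per column with which triangular factors can precondition all Laplacians to polylogarithmic condition number. That number is three, and the third nonzero is needed in only a small fraction of the columns. By Proposition 3.3(ii), no constant number suffices if the preconditioner must be a Laplacian on the same vertices. The step from support graphs to general factors taken in [3] is thus essential here.

Our construction uses only random sampling, bipartite matching, Gaussian elimination and the local lemma, which has an algorithmic version [12]. We have not tried to optimize its cost or the exponent $c$, and it is not a practical method as it stands. We do not know whether three nonzeros per column can give constant condition number, or whether Theorem 3.1 extends to diagonally dominant matrices with positive off-diagonal entries.
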